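# Ratifiability can be learned from Q-values alone in generic Newcomblike bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-average learner that keeps exploring and becomes greedy can only converge to a ratifiable strategy, but familiar learners may fail to converge at all. We prove a converse for problems with finitely many actions and one observation. We construct a distribution over policies, each of which reads only the clock and the Q-values and is uniformly greedy in the limit. In every twice continuously differentiable problem satisfying a generic nondegeneracy condition, the strategies played converge almost surely to a strongly ratifiable strategy. Given any prior on such problems, one deterministic policy does this for almost every problem. We obtain no rate of convergence.

## Setup

Fix a set of actions $A=\{1,\dots,n\}$, $n\ge2$, and a single observation. Write $\Delta(S)$ for the strategies supported in $S\subseteq A$, $\Delta=\Delta(A)$, and $e_a$ for the pure strategy $a$.

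In round $t$ the agent submits $P_t\in\Delta$ and an action $a$ is drawn from it. The reward has conditional mean $U_a(P_t)$ and uniformly bounded conditional second moment. Let $Q_t(a)$ be the average reward that $a$ has earned so far, or $0$ if it has not been taken.

A *policy* is a sequence of measurable maps $\pi_t:\mathbb R^A\to\Delta$, and $P_t=\pi_t(Q_{t-1})$. In particular, the agent cannot consult its action counts or its previous strategy. A *random policy* is drawn once, before round 1, independently of the environment. It therefore stores nothing about the history.

A strategy $p$ is *$\varepsilon$-admissible at $q$* if $p_a\le\varepsilon$ whenever $q_a<\max q-\varepsilon$. A policy is *uniformly greedy in the limit* if there are $\varepsilon_t\to0$ such that $\pi_t(q)$ is $\varepsilon_t$-admissible at $q$ for all $q$. Such a policy is free only in how it breaks near-ties and how it spends a vanishing amount of exploration.

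## Definitions of ratifiability

- A strategy $p$ is *weakly ratifiable* if $U_a(p)$ takes a single value $w(p)$ on its support. Write $d_a=U_a(e_a)$.
- It is *$T$-ratifiable* if also $p\in\Delta(T)$ and $U_c(p)\le w(p)$ for all $c\in T$. For $T=A$ we say *ratifiable*. For continuous $U$, such strategies exist by Kakutani's theorem.
- It is *strongly ratifiable* if it is weakly ratifiable and $U_c(p)<w(p)$ for all $c$ outside its support.

Let $V_S$ be the space of zero-sum vectors supported in $S$, and $\Pi_S$ the orthogonal projection onto it. A $C^1$ function $U$ is *nondegenerate* if every weakly ratifiable $p$, with support $S$, satisfies:

- (N1) $U_c(p)\ne w(p)$ for $c\notin S$;
- (N2) $J_p=\Pi_S DU(p)|_{V_S}$ is invertible;
- (N3) $w(p)\ne d_a$ whenever $p\ne e_a$.

Compactness and the implicit function theorem give the following standard consequences. There are finitely many weakly ratifiable strategies. Under small $C^1$ perturbations they move continuously and keep their supports, and no new ones appear. So nondegeneracy is an open condition, and the smallest gap $g(U)>0$ in (N1) and (N3) is continuous. There is also a constant $C_U$ such that

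$$p\text{ is }\eta\text{-admissible at }U(p)\ \Longrightarrow\ p\text{ is within }C_U\eta\text{ of a ratifiable strategy.}\tag{1}$$

By (N1), ratifiable strategies are strongly ratifiable.

## Results

**Theorem 1.** *For every $n$ there is a random policy with the following properties.*

1. *Every realization is uniformly greedy in the limit.*
2. *In every problem whose $U$ is $C^2$ and nondegenerate, almost surely every action is taken infinitely often and $P_t$ converges to a strongly ratifiable strategy.*

The policy is given no information about $U$ or the noise.

**Proposition 2.** *For every $C^2$ function $U$ and Lebesgue-almost every matrix $\Theta$, the function $p\mapsto U(p)+\Theta p$ is nondegenerate.*

*Proof.* On the relative interior of $\Delta(S)$, weak ratifiability consists of $|S|-1$ equations whose derivatives in $\Theta$ are independent. Parametric transversality gives (N2) for almost every $\Theta$. A violation of (N1) or (N3) adds one more independent equation, so for almost every $\Theta$ it has no solution. □

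**Corollary 3** (Deterministic policies)**.** *Fix a prior on a measurable family of problems under which $U$ is almost surely $C^2$ and nondegenerate. Some deterministic policy, uniformly greedy in the limit, satisfies conclusion 2 of theorem 1 in almost every problem. In particular, one such policy converges to a symmetric Nash equilibrium in almost every symmetric $n\times n$ game, when each round is played against an independent draw from $P_t$.*

*Proof.* Apply Fubini's theorem to the prior and the random policy. For games, $U(p)=\Theta p$; use a Gaussian prior and proposition 2. □

**Earlier work.** Ratifiability is due to Jeffrey [1]. The note [2] argues that limits of sample-average learning are ratifiable, assuming that a limit exists. Bell et al. [3] prove this for value-based reinforcement learning. They also give a three-action problem in which a broad class of such learners cannot converge. For logit choice from sample averages in a related model, Satpathy [4] proves convergence under structural conditions and exhibits cycles with three alternatives. Theorem 1 shows that, generically, neither greediness nor having only Q-values for memory is an obstacle to convergence.

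Searching at random until a test is passed is the idea behind regret testing [5], which reaches Nash equilibrium in generic games [6]. Those learners store a current strategy and may abandon it for any other. Ours can do neither. We also borrow the search over feedback gains from universal stabilization [7] and the use of noise to leave unstable points from stochastic approximation [8]. The equation solved in lemma 5 is that of the weighted central path for complementarity problems [9].

## Proof of theorem 1

The policy sets up small regions near ties, called *cells*, in each of which it applies an affine feedback rule. A cell with the right rule holds the Q-values forever, and so serves as memory. We must show that a suitable cell can be reached by admissible play, that unsuitable cells can be escaped, and that the search does not disturb a run which has already succeeded.

### Removing the noise

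Put

$$N_t(a)=\sum_{s\le t}P_s(a),\qquad x_t=N_t/t,\qquad \bar Q_t(a)=\frac1{N_t(a)}\sum_{s\le t}P_s(a)U_a(P_s).$$

Then

$$t\,\big(\bar Q_t(a)-\bar Q_{t-1}(a)\big)=\frac{P_t(a)}{x_t(a)}\big(U_a(P_t)-\bar Q_{t-1}(a)\big).\tag{2}$$

**Lemma 4.** *Almost surely, if $N_t(a)\to\infty$, then $a$ is taken infinitely often and $|Q_t(a)-\bar Q_t(a)|\le N_t(a)^{-1/3}$ for all large $t$.*

*Proof.* The total reward of $a$ minus $N_t(a)\bar Q_t(a)$ is a martingale, and so is the count of $a$ minus $N_t(a)$. Their increments have conditional variance $O(P_t(a))$. The sum $\sum_tP_t(a)(1+N_t(a))^{-6/5}$ is bounded. By martingale convergence and Kronecker's lemma, both martingales are $o(N_t(a)^{3/5})$. Divide. □

The *duration* of a set of rounds is $\sum 1/t$ over that set, and the left side of (2) is a *speed*. We use two facts repeatedly.

- **Averaging.** Both $x$ and $\bar Q$ are weighted averages. Suppose $P_t$ stays within $\eta$ of $p$, with all coordinates bounded below. After a bounded duration, $x$ and $\bar Q$ are within $O(\eta)$ of $p$ and $U(p)$.
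- **Pure play.** Playing $e_a$ freezes the other coordinates of $Q$ and $\bar Q$. It moves $\bar Q(a)$ monotonically towards $d_a$ at speed at least $|d_a-\bar Q(a)|$. So during pure play, the rounds in which the chosen action has $|\bar Q(a)-d_a|>\eta$ have bounded total duration.

### Reaching a ratifiable strategy

Call $T\subseteq A$ *steerable at level $u$* if the vectors

$$F(p)=\big(p_b(U_b(p)-u)\big)_{b\in T},\qquad p\in\Delta(T),$$

generate $\mathbb R^T$ as a convex cone.

**Lemma 5** (Steering)**.** *Let $U$ be continuous and $T=\{c_1,\dots,c_j\}$. Suppose $d_{c_1}>u$, and for each $i>1$ some $p\in\Delta(\{c_1,\dots,c_{i-1}\})$ has $U_{c_i}(p)>u$. If no $T$-ratifiable strategy has value at least $u$, then $T$ is steerable at $u$.*

*Proof.* Fix a strictly positive $z\in\mathbb R^T$ and define

$$W_b(p)=(U_b(p)-u)^+-p_b\,(u-U_b(p))^+/z_b .$$

Let $p$ be $T$-ratifiable for $W$, with value $\mu$. If $\mu\ge0$, then $p$ is $T$-ratifiable for $U$ with value $u+\mu$, which is excluded. So $\mu<0$. Since $W_b\ge0$ off the support, the support is $T$, and $F(p)=\mu z$. Thus the cone contains the open negative orthant.

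If the cone is not $\mathbb R^T$, some $y\ne0$ has $y\cdot F\ge0$ on $\Delta(T)$, and necessarily $y\le0$. Let $c_i$ be the first action with $y_{c_i}<0$. If $i=1$, then $y\cdot F(e_{c_1})<0$. Otherwise $y\cdot F((1-\delta)p+\delta e_{c_i})<0$ for the $p$ in the hypothesis and small $\delta$. Both are contradictions. □

Fix $\varepsilon\in(0,1]$, put $\sigma=\varepsilon/100$, and let $H\subseteq\mathbb R$ be an open set meeting every interval of length $2\varepsilon$. A vector $q$ is *safe* if at least one of the following holds:

- it has a unique largest coordinate;
- some coordinate lies in $(\max q-\varepsilon,\max q)$;
- $\max q\in H$.

Safe vectors form an open set. They are where the search can operate without disturbing a successful run.

A *step* consists of a compact set of safe vectors, its *guard*, and a time-dependent rule that is $\varepsilon$-admissible on the guard. A *route* is a finite sequence of steps. It may carry *launch data* $(S,\hat p,o,r)$, where $|S|\ge2$, $\hat p$ has support $S$, $o\in V_S$, $0<|o|\le\sigma/4$ and $r=|o|/10$.

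A run *rests at $a$* if $|Q(a)-d_a|\le\sigma$ and $\max Q\le d_a+3\sigma$. It is *parked at $a$* if moreover $Q(c)\le d_a-2\sigma$ for all $c\ne a$.

**Lemma 6** (Routes)**.** *Let $U$ be nondegenerate with $g(U)\ge100\varepsilon$, and let $a\in A$. There are a route, a $C^1$ neighbourhood of $U$, and $\gamma_0,\Lambda_0>0$ with the following property, for every problem in the neighbourhood.*

*Suppose the run starts parked at $a$, that $|Q-\bar Q|_\infty\le\gamma_0$ and $\min N\ge\gamma_0^{-3}$ throughout, and that each step is run for duration at least $\Lambda_0$. Then the run stays in the guards and ends in one of these states, described in terms of the problem being played:*

- *(a) It rests at $a$, and $Q(c)\ge d_a-2\sigma$ for some $c$ with $d_c>d_a$.*
- *(b) It is parked at some $c$ with $d_c>d_a$.*
- *(c) $|\bar Q-U(e_b)|<\varepsilon$ for a ratifiable $e_b$.*
- *(d) The route has launch data, and $|\Pi_S\bar Q-o|<\varepsilon r$. For some ratifiable $p^*$ with support $S$, each of $|\hat p-p^*|$, $|x-p^*|$ and $|\bar Q-U(p^*)|$ is less than $\varepsilon$.*

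*Proof.* A *word* is a finite list of strategies played cyclically. Its *value* for an action $b$ that it uses is $\sum p_bU_b(p)/\sum p_b$, summed over the list. A word freezes the unused coordinates of $\bar Q$. It moves the others monotonically to their values, up to an error within each cycle that vanishes with $\gamma_0$.

To *explore $c$ at $p$* is to play $(1-\delta)p+\delta e_c$ for tiny $\delta$. To *nudge $c$ to $\theta$ at $e_b$* is to explore $c$ at $e_b$ while $Q(c)$ has not reached $\theta$, and otherwise to play $e_b$.

Each of our steps is a word or a nudge. Its guard is a slight enlargement of the box spanned by its possible starting points and its endpoint. There will be finitely many requirements, all with slack, so the route also works in a neighbourhood of $U$.

If $T$ is steerable at $u$, the cone is still $\mathbb R^T$ when $u$ is replaced by a nearby vector of targets. So any list of strategies can be completed, by repetition and by adding strategies in $\Delta(T)$, to a word that uses all of $T$ and has values on $T$ arbitrarily close to those targets. The values outside $T$ are unaffected.

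*Start.* Put $v=d_a$. Play $e_a$, and then explore at $e_a$ every $c$ with $U_c(e_a)<v$. Call the remaining actions $c\ne a$ *risers*. If there are none, we have (c). If a riser has $d_c>v$, nudge it to $v-\sigma$ to get (a). In these steps $a$ is the unique maximizer. From now on, assume all risers have $d_c<v$, and fix one of them, $a'$.

Choose tiny distinct offsets $\xi_b\le0$ with $\xi_a=0$, and put $\tilde U=U-\xi$. Values, ratifiability and steerability now refer to $\tilde U$. Action $b$ is *at level $u$* if $\bar Q(b)$ is close to $u+\xi_b$. To *hold $B$ at level $u$* is to play a word that uses exactly $B$ and has values close to $u$.

All errors, and all increments of the level, will be much smaller than the differences between offsets. Consequently a guard is safe whenever two actions are at the top level, since their coordinates are distinct and within $\sigma$ of the maximum. The steps are admissible because only actions at the top level receive more than exploration probability.

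For $u\le v$, let $T(u)$ be the smallest set containing $a$ such that

$$\tilde U_c(p)<u\quad\text{for all }c\notin T(u),\ p\in\Delta(T(u)).$$

It is built from $\{a\}$ by repeatedly adding an action that violates this condition. It grows as $u$ decreases, with finitely many jumps. A $T(u)$-ratifiable strategy of value at least $u$ is ratifiable.

Let $u^*$ be the largest $u\le v$ for which such a strategy exists. The maximum is attained because there are finitely many ratifiable strategies and each set $\{u:c\in T(u)\}$ is closed. Let $\tilde p$ be such a strategy at $u^*$, with support $S$ and value $w\ge u^*$. By lemma 5, $T(u)$ is steerable at every $u\in(u^*,v)$ other than the jump levels.

*Descent.* Nudge each riser to level $v$. For a riser $c$ we have $\tilde U_c(e_a)>v>\tilde U_c(e_c)$, so $\tilde U_c=v$ at some point between $e_a$ and $e_c$. These points, with many copies of $e_a$, form a word holding $a$ and the risers at level $v$.

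A held set $B\ni a$ can be enlarged as follows. Suppose $c\notin B$ and $\tilde U_c(e_a)\le u\le\tilde U_c(p)$ for some $p\in\Delta(B)$. Choose $p'\in\Delta(B)$ with $\tilde U_c(p')=u$. Append one entry exploring $c$ at $p'$ to many copies of the current word. This brings $c$ to level $u$ and hardly moves the others.

In this way we come to hold $T(v)$ at level $v$. Now lower the level in tiny increments. Use steerability between jumps, and enlarge the held set at each jump. An action outside $T(u)$ stays frozen near $\tilde U_c(e_a)<u$, so the held actions remain on top. The pair $a,a'$ keeps the guards safe. We arrive holding $T(u^*)\supseteq S$ at level $u^*$.

If some $c\in S$ has $d_c>v$, play $e_c$. The frozen pair $a,a'$ keeps the guard safe until $c$ is the unique maximizer, and we get (b). So assume $d_c\le v$ on $S$.

*Ascent.* If $w>u^*$, raise the level to $w$ in tiny increments, avoiding $v$ and the jump levels. Each word starts from $\tilde p$, whose value on $S$ is $w>u$.

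- For $u<v$, hold $T(u)\cup S$. Each $c\in S\setminus T(u)$ has $\tilde U_c(e_a)<u$, so entries exploring $c$ at $e_a$ can lower its value to $u$. Steerability then sets the values on $T(u)$.
- For $u>v$, hold $S$. Copies of $e_c$ lower the value of each $c\in S$ to $u$.

The held sets only shrink, and released actions are frozen below the rising level. Below $v$ we hold $a$ and $a'$. If the level passes $v$, then $w>v$, which forces $|S|\ge2$. So the guards stay safe.

*Finish, mixed case.* If $|S|\ge2$, play $\tilde p$, and then play it while exploring all other actions. This gives (d), with $\hat p=\tilde p$ and $o=\Pi_S\xi\neq0$.

*Finish, pure case.* Let $S=\{b\}$. Then $b\ne a$ and $w<v$. Let $B\supseteq\{a,a',b\}$ be the last held set, and switch to playing $e_b$.

If $|B|\ge3$, nudge some $c\in B\setminus\{b\}$ down to $d_b-\sigma$. The other members of $B$ keep this guard safe. The frozen coordinate $c$ then keeps the guard safe while all remaining actions are explored at $e_b$. Explore $c$ last, when $b$ is the unique maximizer. This gives (c).

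If $B=\{a,b\}$, then $T(u)=\{a,b\}$ for all $u\in(w,v]$. Hence every other action has $\tilde U_c(e_a)\le w$. By maximality of $u^*$, no $\{a,b\}$-ratifiable strategy has a higher value than $e_b$. By nondegeneracy, this last statement also holds with no offsets, and with small offsets of either sign. In each of these cases, lemma 5 makes $\{a,b\}$ steerable at all levels strictly between the values of $e_b$ and $e_a$.

We use this to replace the descent. Pick $u_0\in H\cap(d_b+\varepsilon,v-\varepsilon)$ and sufficiently small new offsets. Descend to $u_0$ with $b$ just below $a$. Exchange their order there, using steerability at $u_0$; this guard is safe because the maximum lies in $H$. Then descend to $d_b$ with $b$ just above $a$. Now $a$ keeps the guard safe while the other actions are explored at $e_b$, and $a$ is explored last. This gives (c). □

### The policy

**Cells.** A cell is a tuple $(S,\hat p,K,o,r)$, formed from launch data and an invertible linear map $K$ of $V_S$. Put

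$$\rho=\frac{\min_{b\in S}\hat p_b}{10(1+\|K\|)},\qquad y(q)=\frac{\Pi_Sq-o}{r}.$$

Its domain of *width* $s\in[1,3]$ and its rule are

$$D(s)=\Big\{q:\ |y(q)|\le s\rho,\ \ q_c\le\min_{b\in S}q_b-\varepsilon/s\text{ for all }c\notin S\Big\},$$

$$\Psi(q)=\hat p+K\big(y(q)+\Pi_Sf\big)+\alpha\Big(\mathbf 1_A-\frac n{|S|}\mathbf 1_S\Big).$$

Here $\alpha$ is a small exploration rate, and $f$ is a small *kick*, which is zero unless stated otherwise. On $D(3)$, the rule gives probability at least $\hat p_b/2\geq\alpha$ to $b\in S$, and probability $\alpha$ to the other actions.

**Blocks.** Time is divided into blocks $m=1,2,\dots$, and blocks into stages. In block $m$, put $\varepsilon=1/m$. Draw $i$ uniformly from $\{1,\dots,2^m\}$, and let $H$ be the open $\varepsilon2^{-m}$-neighbourhood of $\varepsilon(\mathbb Z+i2^{-m})$.

Consider the $U$ with $\|U\|_{C^2}\le m$, with $g(U)\ge100/m$, and at $C^1$ distance at least $1/m$ from every degenerate function. Their closure $\mathcal K_m$ in $C^1$ is compact. So finitely many routes suffice for lemma 6 to apply to all $U\in\mathcal K_m$ and all $a$. Fix such a list for each possible $H$.

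The *moves* of the block are these routes, a *clearing move* $(a,c)$ for each $a\ne c$, and an empty move. If there are $\ell_m$ moves, the block has $\ell_m^{3n}$ stages.

**Parameters.** Number all stages consecutively by $k$, and put $s_k=2-1/k$. At the start of stage $k$, choose $L\ge2^k$ bounding $\|K\|$, $\|K^{-1}\|$ and $1/\rho$ for every existing cell. Then choose, in order:

- a small $\alpha$;
- a contraction factor that will put every $D(3)$ inside $\{|\Pi_Sq|\le\alpha\}$;
- a small $R$, which determines $\omega=R^{5/4}$, $\kappa=R^{3/2}$ and $\gamma=R^3$;
- a large duration $\Lambda$.

Both $\alpha$ and $R$ decrease with $k$ and are at most $2^{-k}$. Each parameter is taken small or large enough for the estimates below, in terms of $n$, $L$, the routes of the block, and all earlier choices. This requires no knowledge of $U$, since $L$ eventually exceeds every constant that depends on $U$ alone.

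To *draw stations* is to let $Z$ be the $\omega$-neighbourhood of a uniformly random translate of $R\mathbb Z$.

**A stage** has three parts.

1. *Preparation.* On each cell's $D(s_k)$ play its $\Psi$. Elsewhere, give probability $\alpha$ to every action except the first maximizer, which gets the rest. Run this for duration $\Lambda$, which ensures $\min N\ge\gamma^{-3}$. Then contract $o$ and $r$ of all cells by the chosen factor, using a common factor in $[1-1/t,1]$ in round $t$. Then run for another duration $\Lambda$.

2. *Test.* Draw stations. If no coordinate of $q$ is in $Z$ and $q$ is in a cell's domain, play its $\Psi$. Otherwise consider the actions within $\sigma$ of the maximum. Play the first of them whose coordinate is outside $Z$; if there is none, play the first maximizer.

   Run this for duration $\Lambda$ with width $s_k$, and for duration $\Lambda$ with width $s_{k+1}$, which is kept for the rest of the stage. Then draw $f$ uniformly from the $2n$ vectors $\pm\kappa e_b$ and run for duration $\Lambda$. Continue until a round $\tau$, drawn from the next interval of duration $\Lambda$ with probability proportional to $1/\tau$. Reset $f=0$.

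3. *Search.* Draw and execute $3n$ independent uniform moves.
   - For a route, run each step for duration $\Lambda$. Outside its guard, use the preparation rule at the current width. If the route has launch data, add the corresponding cell and end the stage. The new cell's $K$ is $\Pi_SG_k|_{V_S}$, for a fresh standard Gaussian matrix $G_k$.
   - For a clearing move $(a,c)$, draw new stations and run the following rule for duration $\Lambda$. Let $\beta(q)=e_c$ if $q_c\ge q_a-6\sigma$, and $\beta(q)=e_a$ otherwise. If this is not admissible, use the first maximizer instead. If $q$ is in a cell's $D(3)$ and no coordinate other than $c$ is in $Z$, play $(1-\varphi)\beta+\varphi\Psi$. Here $\varphi:\mathbb R^A\to[0,1]$ is a Lipschitz function equal to $1$ on $D(2)$ and $0$ outside $D(3)$. Otherwise play $\beta$.

The domains of different cells are disjoint. For equal supports, this holds because a new cell is born outside $\{|\Pi_Sq|\le\alpha\}$ and all cells contract together. For different supports, it holds because the coordinates in $S$ differ by less than $2\sigma$, while the others are at least $\varepsilon/3$ lower.

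The schedule and the list of cells depend only on the random draws, never on the run. So each realization is a policy. Every rule is $\varepsilon$-admissible, which proves part 1 of the theorem.

### Late stages

Fix a nondegenerate $C^2$ function $U$. Almost surely, every sufficiently late stage has the following properties.

- **(G1)** After the first part of the preparation, $|Q-\bar Q|_\infty\le\gamma$. In particular, each coordinate of $Q$ changes by at most $3\gamma<\omega$ per round and cannot jump over a station.
- **(G2)** $U\in\mathcal K_m$, and no ratifiable strategy has its value in $H$.
- **(G3)** For every cell and every ratifiable $p^*$ with the same support, all eigenvalues of $J_{p^*}K$ satisfy $|\operatorname{Re}\lambda|\ge1/L$.
- **(G4)** Whenever stations are drawn, all coordinates of the current $Q$ are more than $2\omega$ from $Z$.

Lemma 4 gives (G1). The Borel–Cantelli lemma gives (G2) and (G4), since the failure probabilities are $O(2^{-m})$ and $O(R^{1/4})$.

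For (G3), form the product $\prod_{i,j}(\lambda_i+\lambda_j)$ over the eigenvalues of $J_{p^*}K$. It is a nonzero polynomial in $K$, so the logarithm of its absolute value is integrable under the Gaussian law. Almost surely, therefore, this product is never zero, and for the matrix drawn in stage $k$ it is at least $2^{-o(k)}$ in absolute value. Also $\|G_k\|\le2^{o(k)}$. Each $2\operatorname{Re}\lambda$ is a factor of the product, and (G3) follows.

From now on we consider only late stages.

### Trapping

Let a cell and a ratifiable $p^*$ have the same support $S$, and suppose that all eigenvalues of $M=J_{p^*}K$ have negative real part. Let $L_0$ bound $\|U\|_{C^2}$, $\|K\|$, $\|K^{-1}\|$, $1/\rho$ and the numbers $1/|\operatorname{Re}\lambda|$. Put $y^*=K^{-1}(p^*-\hat p)$ and

$$E=\max\{|y(\bar Q)-y^*|,\ |x-p^*|,\ |\bar Q-U(p^*)|\},$$

$$\eta=\max\Big\{\alpha,\ |f|,\ |Q-\bar Q|/r,\ 1/(tr),\ \sup_{q\in D(3)}|\Pi_Sq|\Big\}.$$

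**Lemma 7** (Trapping)**.** *There is $C_0=C_0(n,L_0)$ such that the following hold as long as the cell's rule is played.*

1. *If $E\le\theta\le1/C_0$ at some time and $\eta\le\theta$ from then on, then $E\le C_0\theta$ from then on.*
2. *If subsequently $\alpha$ is constant and $\eta\le\theta'\le\theta$, then $E\le C_0\theta'$ after a duration bounded in terms of $n,L_0,\alpha,\theta'$.*
3. *If in addition $o$ and $r$ are constant and $|f|,|Q-\bar Q|/r\le\kappa\le\theta'$, then $\bar Q$ stays within $C_0\kappa$ of a fixed vector after a further duration bounded in terms of $n,L_0,\alpha,\kappa$.*

*Proof.* Constants in this proof depend only on $n$ and $L_0$. A Lyapunov quadratic form for $M$ gives a norm, uniformly equivalent to the Euclidean one, such that

$$\|z+hMz\|\le(1-h/C)\|z\|\qquad(0<h\le1/C).$$

For parts 1 and 2, take $(p^\circ,y^\circ)=(p^*,y^*)$ and let $\nu$ be the bound on $\eta$. For part 3, take $\nu=\kappa$ and let $(p^\circ,y^\circ)$ solve

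$$p^\circ=\hat p+Ky^\circ+\alpha\Big(\mathbf 1_A-\frac n{|S|}\mathbf 1_S\Big),\qquad \Pi_SU(p^\circ)=o+ry^\circ .$$

The inverse function theorem gives a solution within $O(\eta)$ of $(p^*,y^*)$. In both cases put $z=y(\bar Q)-y^\circ$, so that $P=p^\circ+Kz+O(\nu)$.

Choose $C_1$ such that $\|z\|,\nu\le\vartheta$ imply that $P$ and $U(P)$ are within $C_1\vartheta$ of $p^\circ$ and $U(p^\circ)$, in the supremum norm. Call the run *$\vartheta$-close* if $\|z\|\le\vartheta$ and $x,\bar Q$ satisfy these same two bounds.

For a $\vartheta$-close run, $P(b)/x(b)=1+O(\vartheta)$ on $S$, and $U(P)-\bar Q=O(\vartheta)$. Hence (2) and Taylor expansion give

$$tr\,(z_t-z_{t-1})=Mz_{t-1}+O(\vartheta^2+\eta\vartheta+\nu).\tag{3}$$

In parts 1 and 2, the term $\Pi_S\bar Q$ and the effect of contraction are both $O(\eta)$, and are absorbed in $\nu$. In part 3 there is no contraction, and $\Pi_S(U(p^\circ)-\bar Q)=-rz=O(\eta\vartheta)$.

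Suppose $\vartheta,\eta\le1/C'$ and $\nu\le\vartheta/C'$, for a large constant $C'$. Then (3) preserves $\|z\|\le\vartheta$, and averaging preserves the other two bounds. Moreover, (3) brings $\|z\|$ below $\vartheta/4$ within a bounded duration. After that, averaging makes the run $\vartheta/2$-close within a duration bounded in terms of $\alpha$.

Starting at $\vartheta=O(\theta)$ proves part 1. Repeated halving until $\vartheta=O(\nu)$ proves parts 2 and 3. □

Call the run *trapped* once the hypotheses of part 1 hold with $\theta$ so small that its conclusion keeps $Q$ in the cell's domain at the current width.

**A trapped run stays trapped, and $P_t\to p^*$.** The domain conditions in $y$ and in the gap only become weaker with time, so only stations and guards could displace the cell's rule.

By part 3, $Q$ has settled to within $\omega$ of a fixed vector before stations are drawn. By (G4) it then avoids them.

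By (G2), the vector $U(p^*)$ is unsafe. The guards are compact and safe, and $\alpha$ is chosen after them. By part 2, $Q$ is too close to $U(p^*)$ during the search to meet a guard.

Finally $\eta\to0$, so part 2 gives $E\to0$ and $P_t\to p^*$.

### Escaping

In this subsection, $C$ depends only on $n$ and $L$. Constants in $O(\cdot)$ may depend on everything chosen before $R$.

**Lemma 8** (Test)**.** *With conditional probability at least $1/(4n)$, a late test ends with the run either trapped or resting at some $a$ with $\max Q\le d_a+2\sigma$.*

*Proof.* Call the run *caught* once some coordinate of $Q$ has entered $Z$.

*After being caught, the run plays only pure strategies.* This is immediate while some coordinate is in $Z$. Suppose the last such coordinate leaves $Z$. The action played had its coordinate in $Z$, so all actions within $\sigma$ of the maximum did. It was therefore the only such action, and it led by more than $\sigma$. Until a coordinate next enters $Z$, each moves by less than $R$, so the lead stays above $\sigma/2$. In a cell's domain the lead is at most $2\alpha$. This proves the claim.

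Imagine continuing the test through the entire range of $\tau$. By the pure-play fact, the rounds after being caught in which the chosen action has $|\bar Q(a)-d_a|>\sigma/4$ have total duration bounded independently of $\Lambda$. With probability at least $1/2$, the independent round $\tau$ is not one of them. If the run is caught by then, it rests as claimed.

Suppose instead that it is uncaught at $\tau$. Then $Q$ has remained in a box of side $R$.

If this box meets no $D(s_k)$, the first part of the test was pure play. Some action $a$ within $\sigma$ of the maximum then had $|\bar Q(a)-d_a|\le\sigma/4$. Since $Q$ has hardly moved, the run rests as claimed.

Otherwise the box lies inside one cell's $D(s_{k+1})$. From the second part of the test onwards, $P$ stays within $O(R)$ of a fixed $p$. By the end of that part,

$$x=p+O(R),\qquad \bar Q=U(p)+O(R).$$

Thus $p$ is $3\alpha$-admissible at $U(p)$. By (1), it is within $C\alpha$ of a ratifiable $p^*$. The support of $p^*$ is $S$, because $p_b\ge\hat p_b/2$ on $S$ and $p_c=\alpha$ elsewhere.

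If all eigenvalues of $J_{p^*}K$ have negative real part, lemma 7 applies with $\theta=C\alpha$. The margin between $D(s_k)$ and $D(s_{k+1})$ is much larger than $C_0\theta$, so the run is trapped. It has also had duration $\Lambda$ to settle before $\tau$.

It remains to exclude the unstable case. Put $M'=\Pi_SDU(p)K$ and $y_t=y(\bar Q_t)$. After the kick, (2) and Taylor expansion give

$$tr\,(y_t-y_{t-1})=(M'-rI)y_{t-1}+M'\Pi_Sf+b_0+O(R^2),$$

where $b_0$ does not depend on $f$. By (G3) and the choice of $\alpha$, the matrix $M'-rI$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge1/(2L)$. Let $\phi$ be a corresponding unit left eigenvector and put

$$\zeta_t=\phi y_t+\phi(M'\Pi_Sf+b_0)/\lambda.$$

Then

$$tr\,(\zeta_t-\zeta_{t-1})=\lambda\zeta_{t-1}+O(R^2).$$

We have $\phi M'=(\lambda+r)\phi$ and $|\lambda+r|\ge|\lambda|$. Also $|\phi\Pi_Se_b|\ge n^{-1/2}$ for some $b$. So at least one of the $2n$ kicks, determined before the draw, gives $|\zeta|\ge\kappa/\sqrt n$ initially.

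Since $\kappa=R^{3/2}\gg R^2$, the quantity $|\zeta|$ then grows exponentially with duration. But $\zeta$ varies by only $O(R)$ while $Q$ stays in the box. For large $\Lambda$ this is a contradiction. That kick and a suitable $\tau$ together have probability at least $1/(4n)$. □

**Lemma 9** (Clearing)**.** *Suppose a late clearing move $(a,c)$ begins with the run resting at $a$ and $Q(c)\ge d_a-3\sigma$. If $d_c>d_a$, it ends parked at $c$. If $d_c<d_a$, it ends with*

$$|Q(a)-d_a|\le\sigma/2,\qquad Q(c)\le d_a-4\sigma,$$

*and every other coordinate has moved by at most $2R$.*

*Proof.* Initially $\beta=e_c$. While this remains so, the other coordinates move by at most $2R$: once one of them enters $Z$, only $c$ is played, and all of them are frozen.

Let $I$ be the interval of radius $3\alpha$ about the initial $Q(a)$. When $a$ and $c$ are both within $15\sigma$ of the maximum, any cell whose $D(3)$ contains $Q$ has both in its support. No cell acts when $c$ leads by more than $2\alpha$. So outside $I$, action $c$ is played purely and moves towards $d_c$.

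We show that $Q(c)$ gets past $I$, on the side of $d_c$, within a duration independent of $\Lambda$. This is clear once another coordinate enters $Z$, so consider the time before that.

During this time $P=h(\bar Q(c))+O(R)$, where $h(s)$ is the blended rule with coordinate $c$ equal to $s$ and the others at their initial values. The function $h$ is Lipschitz, equals $e_c$ at the ends of $I$, and satisfies $h_c\ge\alpha$. After a bounded duration $x(c)\ge\alpha/2$, so $\bar Q(c)$ has speed $O(1)$.

The continuous function

$$p\longmapsto|U_c(p)-d_a|+\sum_{b\ne c}p_b|U_b(p)-d_a|$$

has no zero. Indeed, a zero would be weakly ratifiable with value $d_a$. It would equal $e_a$ by (N3), and would then violate (N1).

For $s\in I$, each action either has its coordinate within $15\sigma$ of $d_a$ or has $h_b(s)\le\alpha$. So there is $\eta_0>0$, depending only on $U$, such that in late stages every $s\in I$ satisfies one of

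$$|U_c(h(s))-s|\ge\eta_0,\qquad\text{or}\qquad h_b(s)\,|U_b(h(s))-Q(b)|\ge\eta_0\ \text{ for some }b\ne c.$$

Suppose the second alternative occurs at $s=\bar Q(c)$. By (2) and the speed bound, $\bar Q(b)$ then moves in one direction at speed at least $\eta_0/2$, for a duration bounded below independently of $R$. So $Q(b)$ enters $Z$.

Until that happens, the first alternative holds. Then $\bar Q(c)$ moves at speed at least $\alpha\eta_0/2$ and cannot reverse direction, so it leaves $I$. Its direction is towards $d_c$, because the drift at the ends of $I$ is $d_c-s$. This proves the claim.

If $d_c>d_a$, pure play of $c$ continues and parks the run at $c$.

If $d_c<d_a$, then $Q(c)$ falls to $Q(a)-6\sigma$. Afterwards it stays between $5\sigma$ and $8\sigma$ below $Q(a)$, so no cell acts. Only $a$ and $c$ are played, and $c$ for a bounded total duration, since its coordinate stays far from $d_c$. Hence $Q(a)$ approaches $d_a$, and the stated bounds follow. □

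### Conclusion of the proof

Consider a late stage whose test ends as in lemma 8. If the run is trapped, we are done. Otherwise it rests at some $a$, and we claim that at most $3n$ suitable moves finish the job.

First clear, one at a time, the actions $c\ne a$ with $Q(c)\ge d_a-3\sigma$, stopping if the run becomes parked at one of them. By lemma 9, at most $n-1$ moves leave it parked at some action.

Next use the route for that action and for $U\in\mathcal K_m$. Outcome (b) parks the run at an action with larger $d$. So does outcome (a) followed by one clearing move. Within $2n$ further moves we therefore reach (c) or (d).

In case (c), $\bar Q$ lies in the box of radius $g(U)/8$ about $U(e_b)$. There $b$ leads by more than $\varepsilon$, so admissibility forces $|P-e_b|\le2n\varepsilon$. For large $m$, this puts $U(P)$ in the same box. By averaging the run never leaves it, and $P_t\to e_b$.

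In case (d), a cell is born. With probability at least some $c(U)>0$, its $K$ lies in a fixed small neighbourhood of $-J_{p^*}^{-1}$. Then $L_0$ is bounded in terms of $U$ alone, while $E$, $\eta$ and $|y^*|$ are at most a constant depending on $U$ times $\varepsilon$. For large $m$ the run is therefore trapped.

Call a stage *lucky* if its draws are the ones called for above, or if one of (G1)–(G4) fails in it. Given the past, a stage in a late block $m$ is lucky with probability at least

$$\frac{c(U)}{4n}\,\ell_m^{-3n}.$$

The block has $\ell_m^{3n}$ stages, so these conditional probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many stages are lucky. One of them comes after the last failure of (G1)–(G4) and is late enough for all the estimates above.

Hence $P_t$ converges to a ratifiable strategy, which is strongly ratifiable by (N1). The preparations ensure $N_t(a)\to\infty$, so every action is taken infinitely often by lemma 4. □

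## Notes for generalization

- The proof covers one observation. With several, each has its own level, and we have no analogue of lemma 6.
- Exactly symmetric problems such as rock–paper–scissors violate (N3). Proposition 2 covers almost all of their linear perturbations, but not the problems themselves.
- Like ordinary $\varepsilon$-greedy rules, our maps $\pi_t$ are discontinuous. We also make no claim that $\pi_t(q)$ converges when $q$ has an exact tie at the top. Both properties are assumed in [2], so theorem 1 is a converse for uniformly greedy policies rather than for that exact class.
- We do not know whether one deterministic policy works in every nondegenerate problem.
- The construction is an exhaustive search and is not intended as a practical algorithm.

## Ratifiability of frequencies

The note [2] also asks whether the long-run frequencies of actions are ratifiable, and suggests that in general they need not be. For the policy above they are.

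**Corollary 10.** *Under the policy of theorem 1, in every problem with nondegenerate $C^2$ function $U$, almost surely the action frequencies converge to the strongly ratifiable strategy $p^*=\lim P_t$, and $Q_t\to U(p^*)$.*

*Proof.* Averaging gives $x_t\to p^*$ and $\bar Q_t\to U(p^*)$. The proof of lemma 4 transfers these limits to the realized frequencies and to $Q_t$. □
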